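# The Cost of Independent Cluster Centers in High-Dimensional Bayesian Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

We study posterior contraction for the mean matrix of a Gaussian mixture with $n$ observations and $K$ centers that share $s$ nonzero coordinates out of $p$. Standard mixture priors draw the centers independently from a base measure. We show that this has a cost which no choice of weights or base measure avoids. If $2\le K\le s$, $n/K\to\infty$ and $n\log K\lesssim Ks\log(n/K)$, then in the worst case the posterior stays at squared Frobenius distance at least $(1-o(1))(K-1)s\log(n/K)$ from the truth. The base measure may be random within any family of log-cardinality $o(Ks\log(n/K))$ or, when $K\to\infty$, within all products of unimodal laws.

When this bound dominates the minimax rate $Ks+s\log(ep/s)+n\log K$, its constant is sharp. The bound also shows that the condition $K\log n\lesssim\log p$ of Yao, Xie and Xu (2022) is necessary for their contraction rate when $s\ge n$, $K\to\infty$ and $K\le n^{1-c}$. Finally, we construct a mixture prior with dependent centers that attains the minimax rate without knowing $s$ or $K$.

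## 1 Introduction

Mixture models are a standard tool for clustering high-dimensional data. A Bayesian mixture is usually specified by a law for the weights and a base measure from which the centers are drawn independently. Dirichlet process mixtures, mixtures of finite mixtures (Miller and Harrison, 2018) and other species sampling mixtures (Pitman, 1996) all have this form. It is natural to hope that careful tuning of these two ingredients gives an optimal posterior.

From the frequentist side, the benchmark is known. Klopp et al. (2019) found the minimax rate for the mean matrix of a mixture. With $K$ jointly $s$-sparse centers and $2\le K\le\min(s,n)$, the rate in squared Frobenius norm is $Ks+s\log(ep/s)+n\log K$. Each of the $Ks$ continuous parameters costs a constant.

From the Bayesian side, Yao, Xie and Xu (2022) combined a mixture of finite mixtures with a spike-and-slab LASSO base measure. They obtained the rate $s\log p+n\log K_{\max}$, where $K_{\max}$ bounds the number of components, assuming that $K\log n\lesssim\log p$. The benchmark suggests that $K\lesssim\log p$ should be enough. The difference matters, because for $p$ polynomial in $n$ their assumption forces $K$ to be bounded. The general method of Gao, van der Vaart and Zhou (2020) gives minimax rates without extra logarithms. However, its law for the centers depends on the realized labels, so it is not a prior on a mixing distribution.

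Other work on mixture priors treats the mixing measure (Ohn and Lin, 2023; Ascolani, 2026). The closest negative result is due to Chandra, Canale and Dunson (2023). For fixed $n$ and $p\to\infty$, they give conditions under which the posterior partition degenerates, and verify them for conjugate base measures. It is also classical that a smooth prior charges about $\frac12\log n$ per parameter (Schwarz, 1978). These results leave open whether a different base measure, or weights chosen to cancel that charge, could restore the minimax rate.

We make three contributions. First, we prove the lower bound $(1-o(1))(K-1)s\log(n/K)$ for every law of the weights and every base measure, under Assumptions 1–3 below. The prior may know $n,p,s,K$, and the likelihood is correctly specified. Second, we show that the constant is sharp when the bound dominates the minimax rate. A suitably tuned prior of Yao, Xie and Xu attains it if, in addition, $K\to\infty$ and $\log p=o(K\log(n/K))$. Third, we remove the logarithm with a mixture prior whose centers are dependent. We know of no earlier lower bound for this loss that covers arbitrary base measures.

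Section 2 describes the model and the priors. Section 3 states the results, and Section 4 discusses their scope. The proofs are in the appendices.

**Notations:** We write $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\mathbb B(x,r)$ is a closed ball in $\mathbb R^p$. The space of vectors supported on $S\subseteq[p]$ is $\mathbb R^S$, and $e_k$ is the $k$th unit vector. For a matrix $M$, we write $M_i$ for its $i$th column and $M_B$ for its columns indexed by $B$. The relation $\lesssim$ hides a constant, and constants $C$ may change from line to line. An asterisk marks true values. Throughout,
$$\ell=\log(n/K).$$

## 2 Model

### 2.1 Sparse Gaussian mixture model

We observe $Y_i=\mu^*_{z_i^*}+\epsilon_i$ for $i\in[n]$, with independent $\epsilon_i\sim N_p(0,\Sigma^*)$. In matrix form, $Y=M^*+E$. Posteriors are computed from the likelihood $\exp(-\|Y-M\|^2/2)$. We take $\Sigma^*=I_p$ except in Theorem 3.3.

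Let $\overline\Theta(s,K)$ be the set of matrices $[\mu_{z_1},\dots,\mu_{z_n}]$ with $z\in[K]^n$ and $\mu_1,\dots,\mu_K\in\mathbb R^S$ for some $|S|=s$. Let $\Theta(s,K)$ be the subset with $\|\mu_k\|^2\le s$ for all $k$. Its members satisfy the norm constraint of Yao, Xie and Xu. Put
$$\operatorname{loss}(M)=\|M-M^*\|^2,\qquad \psi(s,K)=Ks+s\log(ep/s)+n\log K,$$
and write $\psi$ for $\psi(s,K)$.

For $2\le K\le\min(s,n)$, the minimax risk over $\overline\Theta(s,K)$ has order $\psi$. The lower bound $Ks+n\log K$ is in Klopp et al. (2019, Theorem 3 and Remark 2 of the arXiv version). The remaining term is the sparse normal means bound for a single cluster. Our proofs do not use these facts.

We call $R_n$ a *radius* for a sequence of priors if
$$\sup_{M^*\in\Theta(s,K)}\mathbb E_*\Pi\{\operatorname{loss}(M)>R_n\mid Y\}\to0 .$$
Limits are taken as $n\to\infty$, with $p,s,K$ depending on $n$.

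**Assumption 1.** (Large clusters) $2\le K\le s\le p$ and $n/K\to\infty$.

**Assumption 2.** (Many active coordinates) $n\log K\lesssim Ks\ell$.

Assumption 2 only excludes the regime in which $Ks\ell$ is negligible next to the minimax rate.

### 2.2 Priors with independent centers

Let $\mathcal H$ be a family of probability measures on $\mathbb R^p$. A prior has *independent centers over $\mathcal H$* if it has the following form.

1. Draw a probability vector $w=(w_1,w_2,\dots)$ and a measure $H\in\mathcal H$ from an arbitrary joint law.
2. Given $(w,H)$, draw $\mu_1,\mu_2,\ldots\sim H$ and $z_1,\dots,z_n\sim w$, all independently.
3. Set $M=[\mu_{z_1},\dots,\mu_{z_n}]$.

The number of positive weights may be fixed, random or infinite. Everything may depend on $n,p,s,K$.

**Assumption 3.** (Base measures) One of the following holds.

(a) $\mathcal H$ is finite and $\log|\mathcal H|=o(Ks\ell)$.

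(b) $K\to\infty$, and every $H\in\mathcal H$ is a product of $p$ unimodal laws on $\mathbb R$.

A unimodal law has a nondecreasing density to the left of its mode, a nonincreasing density to the right, and possibly an atom at the mode. Case (a) includes any single base measure, with no regularity. Case (b) allows arbitrary hyperpriors on coordinatewise locations, scales and inclusion indicators.

The *joint-SSL prior* of Yao, Xie and Xu has base measures of type (b). Its number of components is Poisson$(\lambda)$ truncated to $[K_{\max}]$, and its weights are symmetric Dirichlet$(\alpha)$. It draws $\theta\sim\mathrm{Beta}(1,\beta_\theta)$ with $\beta_\theta=p^{1+\kappa}\log p$, and then independent indicators $\xi_u\sim\mathrm{Bernoulli}(\theta)$ for $u\in[p]$. The base measure is the product of centered Laplace laws with rates $\lambda_{\xi_u}$.

### 2.3 A prior with dependent centers

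A *configuration* $X$ consists of a nonempty set $S\subseteq[p]$ and $k(X)$ centers in $\mathbb R^S$. Write $\psi(X)=\psi(|S|,k(X))$. Define a Markov kernel $P$ on configurations as follows.

1. Draw $(s',k')$ uniformly from $[p]\times[n]$, and draw $S'$ uniformly among sets of size $s'$.
2. Generate $k'$ new centers independently. For each, choose an old center uniformly, project it onto $\mathbb R^{S'}$, and add $\phi\sqrt{s'}\,U$. Here $U$ is uniform on the unit ball of $\mathbb R^{S'}$, and $\phi>0$ is independent with $\mathbb P(\phi>x)=1/(1+x)$.

Start from a single center at zero and run the chain for $T$ steps, where $\mathbb P(T=j)=2^{-j}$ for $j\ge1$. Let $\Lambda$ be the law of the final configuration.

For a constant $D$, the prior $\Pi_D$ draws $X$ from the law proportional to $e^{-D\psi(X)}\Lambda(dX)$. It gives the centers of $X$ Dirichlet$(1,\dots,1)$ weights and draws the labels independently from those weights. Thus $\Pi_D$ is a prior on finite mixing distributions.

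## 3 Theoretical Properties

### 3.1 Lower bound

**Theorem 3.1.** *Suppose Assumptions 1–3 hold, and fix $\varepsilon\in(0,1)$. For all large $n$ there is $M^*\in\Theta(s,K)$ such that every prior with independent centers over $\mathcal H$ satisfies*
$$\mathbb E_*\Pi\left\{\|M-M^*\|^2\le(1-\varepsilon)(K-1)s\log\frac nK\ \Big|\ Y\right\}\le e^{-\varepsilon^2s\ell/700}.$$
*Every cluster of $M^*$ has at least $\lfloor n/(K\ell)\rfloor$ members, and its centers have minimum separation $\Delta$ with $\Delta^2\ge Ks\ell^2/(4n)$.*

The hard instance consists of large clusters, each surrounded by smaller ones of size $t$. At a typical location, placing a center accurately enough to serve $t$ observations costs a factor of about $t^{-s/2}$ in base measure. One might try to repay this cost with weights that favor additional clusters.

The key point is that weights cannot do so. Moving all but one member of a block into another block never lowers the prior probability of the partition. The singleton left behind needs no accurate center. So any reward for a real cluster is available more cheaply to a singleton.

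*Remark 1.* The hard instance can be very easy to cluster. Take $p=n^4$, $s=n^3$ and $K=\lceil\log n\rceil$. Then $\psi$ and $s\log p+n\log K$ both have order $n^3\log n$, while the lower bound has order $n^3\log^2n$. Moreover $\Delta^2\gg\sqrt{p\log n}$. Standard chi-square bounds then show that linking the pairs with $\|Y_i-Y_{i'}\|^2\le2p+\Delta^2/2$ recovers the partition with probability tending to one.

### 3.2 Matching upper bounds

Let $\Pi_0$ choose $S$ uniformly among sets of size $s$, draw $K$ centers independently and uniformly from the centered ball of radius $2\sqrt s$ in $\mathbb R^S$, and use equal weights.

**Theorem 3.2.** *Suppose Assumption 1 holds, and fix $\varepsilon\in(0,1)$.*

*(i) The prior $\Pi_0$ has radius $(1+\varepsilon)(K-1)s\ell+C\psi/\varepsilon$ for an absolute constant $C$.*

*(ii) Let $p\to\infty$. Consider the joint-SSL prior with fixed $\alpha,\kappa,\lambda,\lambda_1>0$, with $\lambda_0^2\ge np/(s\log p)$, and with $K\le K_{\max}\lesssim K$. For some constant $C$, it has radius*
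$$(1+\varepsilon)Ks\ell+C(Ks+s\log p+n\log K).$$

Part (ii) does not require $K\log n\lesssim\log p$. Combining the two theorems gives the following.

**Corollary 3.1.** *Suppose Assumption 1 holds, and fix $\varepsilon\in(0,1)$.*

*(i) If $\psi=o(Ks\ell)$, some prior with independent centers satisfying Assumption 3 has radius $(1+\varepsilon)(K-1)s\ell$, and none has radius $(1-\varepsilon)(K-1)s\ell$. If also $K\to\infty$ and $\log p=o(K\ell)$, the prior in Theorem 3.2(ii) attains the first radius.*

*(ii) Let $s\ge n$, $K\to\infty$ and $K\le n^{1-c}$ for a constant $c>0$. A prior with independent centers satisfying Assumption 3(b) can have radius $O(s\log p+n\log K)$ if and only if $K\log n\lesssim\log p$.*

For (i), note that $\Pi_0$ uses $\binom ps\le e^{\psi}$ base measures. For (ii), Assumption 2 holds, $\ell$ has order $\log n$, and $n\log K\le s\log p$.

### 3.3 Removing the logarithm

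**Theorem 3.3.** *Let $\sigma\ge1$, $\Sigma^*\preceq\sigma^2I_p$ and $D\ge10\sigma^2+1$. There is an absolute constant $C$ such that, for all $s\in[p]$, $2\le K\le n$ and $M^*\in\overline\Theta(s,K)$,*
$$\mathbb E_*\Pi_D\{\|M-M^*\|^2>CD\psi\mid Y\}\le2e^{-\psi}.$$

No bound on the centers, their separation or the cluster sizes is needed. The proof rests on the inequality $\Lambda\ge\frac12\Lambda P$. If the prior gives mass to a rough approximation of the true centers, one more step of the chain transfers enough of that mass to an accurate approximation.

Comparing prior masses at two scales to remove logarithms goes back to Ghosal, Ghosh and van der Vaart (2000). Tree-structured dependence between centers appears in Neal (2003).

The same construction shows that the cardinality bound in Assumption 3(a) has the right order.

**Corollary 3.2.** *Suppose Assumption 1 holds and $\psi=o(Ks\ell)$. There is a prior with independent centers over a finite family $\mathcal H$, with $\log|\mathcal H|\le(\frac12+o(1))Ks\ell$, that has radius $O(\psi)$.*

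## 4 Discussion

When $Ks\log(n/K)$ dominates the minimax rate, tuning the weights or the base measure cannot make a standard mixture posterior optimal. A finite hyperparameter removes the loss only if its description length is of the same order as that of all $K$ centers.

The lower bound is a worst-case statement about the posterior distribution. It makes no claim about the posterior mean or about density estimation. It also does not cover base measures with freely varying covariance matrices or factor loadings, such as those of Chandra, Canale and Dunson (2023). We make no claim that the posterior under $\Pi_D$ can be sampled efficiently.

## Appendix A Proofs for Section 3.1

### A.1 Proof architecture

Set
$$\delta=\frac{\varepsilon}{13},\qquad t=\Big\lfloor\frac n{K\ell}\Big\rfloor,\qquad r=(1-4\delta)\sqrt{\frac{s\ell}t},\qquad\tau=\frac r{\sqrt s}.$$
Assumptions 1 and 2 give $t\to\infty$, $s\to\infty$ and $\log(1/\tau)=(\frac12+o(1))\ell$. All statements in this appendix are for large $n$.

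Let $\mathbb B_0=\mathbb B(0,\sqrt s)$. Call a point $m$ *light* for $H$ if
$$H(\mathbb B(m,2r))\le q\,H(\mathbb B_0),\qquad q=e^{-(1-\delta)s\ell/2}.$$

**Lemma A.1.** *There are $\gamma=\gamma(\delta)>0$, an integer $1\le J\le\max(1,\delta K)$, and points $m_1,\dots,m_J\in\mathbb R^{[s]}$ with the following properties. Their norms are at most $\sqrt s/2$, their pairwise distances are at least $\gamma\sqrt s$, and for each $H\in\mathcal H$ at least $(1-\delta)J$ of them are light.*

**The true matrix.** Let $k_0=\lfloor K/J\rfloor-1$. *Star* $j$ consists of a *hub* cluster with center $m_j$ and $k_0$ *satellite* clusters with centers $m_j+re_k$, $k\in[k_0]$. Each satellite has $t$ observations. The remaining observations, at least $n(1-1/\ell)$ of them, are divided as evenly as possible among the hubs. Each hub therefore has at least $n/(2J)$.

This defines $M^*\in\Theta(s,K)$ with $\Delta=r$, so the claims about sizes and separation hold. Treating $J=1$ and $J\ge2$ separately gives
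$$Jk_0\ge(1-2\delta)(K-1).\tag{1}$$

**The prior in terms of partitions.** Let $\mathcal C$ be the partition of $[n]$ induced by $z$. Given $(w,H)$, it has probability
$$p_w(\mathcal C)=\sum_{f}\prod_{G\in\mathcal C}w_{f(G)}^{|G|},\tag{2}$$
where $f$ ranges over injections from $\mathcal C$ to the positive integers. Given $(w,H,\mathcal C)$, the block centers $\mu_G$ are independent with law $H$.

Call a nonempty set $B\subseteq[n]$ *admissible for $j$* if
$$|B|\le\frac{2t}\delta,\qquad\Big\|\sum_{i\in B}(M_i^*-m_j)\Big\|\le(1+\delta)r\sqrt{t|B|}.$$

**Lemma A.2.** *Let $\mathcal J\subseteq[J]$ have at least $(1-\delta)J$ elements. If $\operatorname{loss}(M)\le(1-3\delta)Jk_0tr^2$, there are $j\in\mathcal J$, a set $B$ admissible for $j$, and $i_1\notin B$ such that*
$$B\in\mathcal C,\qquad\|\mu_B-m_j\|\le2r,\qquad\|M_{i_1}-m_j\|\le\delta^2r.\tag{3}$$

**Lemma A.3.** *Fix $j$, a set $B$ admissible for $j$, and $i_1\notin B$. Let $\mathcal E$ be the event that $m_j$ is light for $H$ and (3) holds. Then $\mathbb E_*\Pi(\mathcal E\mid Y)\le3e^{-\delta^2s\ell/2}$.*

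### A.2 Proofs of the auxiliary lemmas

*Proof of Lemma A.1.* **Case (a).** This is a volume argument of the kind used in Rissanen's (1986) coding lower bound. Take $J=\max(1,\lfloor\delta K\rfloor)\ge\delta K/2$ and $\gamma=1/4$. Draw the $m_j$ independently and uniformly from the centered ball of radius $\sqrt s/2$ in $\mathbb R^{[s]}$. Two of them lie within $\sqrt s/4$ with probability at most $J^22^{-s}\le s^22^{-s}\to0$.

For $x\in\mathbb R^p$, the probability that $\|m_j-x\|\le2r$ is at most $(4\tau)^s$, and it is zero if $x\notin\mathbb B_0$. Hence
$$\mathbb E\,H(\mathbb B(m_j,2r))\le(4\tau)^sH(\mathbb B_0).$$
By Markov's inequality, $m_j$ fails to be light for $H$ with probability at most $(4\tau)^s/q\le e^{-\delta s\ell/4}$. The probability that some $H$ has more than $\delta J$ failures is at most $|\mathcal H|\,2^Je^{-\delta^2Js\ell/4}$, which tends to zero.

**Case (b).** Put $\eta=\delta/3$, $J=\lceil3/\delta^2\rceil$, $\gamma=1/(2J)$ and $\omega=2\tau/\sqrt\eta\to0$. Let $m_j$ have its first $s$ coordinates equal to $j\gamma$. Write $H=\bigotimes_uh_u$ and $I=[-3/4,3/4]$, and fix a mode of each $h_u$.

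Call $u\in[s]$ *exceptional for $j$* if the mode of $h_u$ is at distance less than $\gamma/2$ from $j\gamma$. If $u$ is not exceptional, monotonicity of the density toward the mode gives
$$h_u([j\gamma-\omega,j\gamma+\omega])\le(8\omega/\gamma)\,h_u(I).$$
Each coordinate is exceptional for at most one $j$. So all but at most $1/\eta\le\delta J$ indices $j$ have at most $\eta s$ exceptional coordinates. Fix such a $j$.

A point of $\mathbb B(m_j,2r)$ differs from $m_j$ by more than $\omega$ in at most $\eta s$ coordinates. The ball is therefore covered by the sets
$$F_T=\{x:\ |x_u-j\gamma|\le\omega\text{ for }u\in T,\ \ \|(x-m_j)_{T^c}\|\le2r\},$$
where $T\subseteq[s]$ and $|T|\ge(1-\eta)s$. Relaxing the first constraint to $x_u\in I$ gives a subset of $\mathbb B_0$, since $\frac34\sqrt s+2r\le\sqrt s$. By the product structure,
$$H(\mathbb B(m_j,2r))\le2^s(8\omega/\gamma)^{(1-2\eta)s}H(\mathbb B_0)\le q\,H(\mathbb B_0).\qquad\square$$

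*Proof of Lemma A.2.* **Step 1: Most hubs are fitted accurately.** The loss is at most $Ktr^2\le nr^2/\ell$. If no observation $i$ in hub $j$ has $\|M_i-m_j\|\le\delta^2r$, that hub contributes at least $n\delta^4r^2/(2J)$. This happens for at most $2J/(\delta^4\ell)\le\delta J$ indices. Remove them from $\mathcal J$, leaving $\mathcal J'$ with $|\mathcal J'|\ge(1-2\delta)J$.

**Step 2: Choice of the block.** Mark all satellite observations of the stars in $\mathcal J'$. The loss is strictly less than $(1-\delta)r^2$ times the number of marked observations. Hence some block $B$ satisfies
$$\sum_{i\in B}\|\mu_B-M_i^*\|^2<(1-\delta)r^2\,\#\{\text{marked }i\in B\}.\tag{4}$$
In particular, some marked $i\in B$, belonging to a star $j\in\mathcal J'$, has $\|\mu_B-M_i^*\|<\sqrt{1-\delta}\,r$. Thus
$$\delta r/2<\|\mu_B-m_j\|<2r.$$
Step 1 supplies $i_1$ with $\|M_{i_1}-m_j\|\le\delta^2r<\delta r/2$, so $i_1\notin B$. This proves (3).

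**Step 3: Admissibility.** Let $B_0$ be the part of $B$ in star $j$, and let $B_1=B\setminus B_0$. Let $b_k\le t$ count the members of $B_0$ in satellite $k$, and put $b=\sum_kb_k\ge1$. Define
$$U=\sum_{i\in B_0}(M_i^*-m_j)=r\sum_kb_ke_k,\qquad\Gamma=\frac{\|U\|^2}{|B_0|}\le\frac{r^2b\min(t,b)}{|B_0|}.$$
Whatever the value of $\mu_B$, the loss on $B_0$ is at least $r^2b-\Gamma$. Each member of $B_1$ contributes at least $(\gamma\sqrt s-3r)^2\ge r^2+\gamma^2s/2$. Since $B$ has at most $b+|B_1|$ marked members, (4) yields
$$\delta r^2b+\tfrac12\gamma^2s|B_1|<\Gamma.$$

The bound $\Gamma\le r^2bt/|B_0|$ gives $|B_0|<t/\delta$. The bound $\Gamma\le r^2\sqrt{t|B_0|}$ gives $|B_1|\le2\gamma^{-2}\tau^2\sqrt{t|B_0|}=o(t)$. Hence $|B|\le2t/\delta$, and
$$\Big\|\sum_{i\in B}(M_i^*-m_j)\Big\|\le\|U\|+2\sqrt s\,|B_1|\le(1+4\gamma^{-2}\tau)\,r\sqrt{t|B_0|}.$$
Since $\tau\to0$, the set $B$ is admissible. $\square$

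*Proof of Lemma A.3.* Let $i_0=\min B$.

**Step 1: Reducing a block to a singleton.** For a partition $\mathcal C$ containing $B$, let $A$ be the block of $i_1$. Form $\mathcal C'$ by replacing $A$ and $B$ with $(A\cup B)\setminus\{i_0\}$ and $\{i_0\}$. For fixed $B$ and $i_1$, the map $\mathcal C\mapsto\mathcal C'$ is injective.

For $x,y\ge0$ and integers $a,b\ge1$, we have the following case of Muirhead's inequality:
$$x^{a+b-1}y+xy^{a+b-1}-x^ay^b-x^by^a=xy(x^{a-1}-y^{a-1})(x^{b-1}-y^{b-1})\ge0.$$
In (2), pair each injection with the one that swaps the labels of $A$ and $B$. Taking $a=|A|$ and $b=|B|$, we obtain
$$p_w(\mathcal C)\le p_w(\mathcal C')\quad\text{for every }w.\tag{5}$$

**Step 2: Comparison without the data in $B$.** Let $\mathcal E'$ be the event that the partition lies in the range of this map, $M_{i_0}\in\mathbb B_0$, and $\|M_{i_1}-m_j\|\le\delta^2r$. Let $Q$ be the prior weighted by $\prod_{i\notin B}\exp(-\|Y_i-M_i\|^2/2)$.

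Fix $w$, an $H$ for which $m_j$ is light, and $\mathcal C\ni B$. Integrating over the block centers, the contribution of $\mathcal C$ to $Q(\mathcal E)$ is
$$p_w(\mathcal C)\,H(\mathbb B(m_j,2r))\,\mathcal R,$$
where $\mathcal R$ is the integral over the centers of the other blocks. The contribution of $\mathcal C'$ to $Q(\mathcal E')$ is $p_w(\mathcal C')H(\mathbb B_0)\mathcal R$. The factor $\mathcal R$ is the same, because the two partitions agree on $[n]\setminus B$, which contains $i_1$. Using (5), summing over $\mathcal C$ and integrating over $(w,H)$ gives
$$Q(\mathcal E)\le q\,Q(\mathcal E').\tag{6}$$
We may assume $Q(\mathcal E)>0$.

**Step 3: The likelihood of the data in $B$.** Let $W$ be the linear space of $p\times|B|$ matrices whose columns other than $i_0$ are equal, and let $P_W$ be the orthogonal projection onto it. On both $\mathcal E$ and $\mathcal E'$ we have $M_B\in W$. With $v=M_B-P_WM_B^*$, the likelihood of $Y_B$ on these events is proportional to $\exp(\langle E_B,v\rangle-\|v\|^2/2)$. Therefore
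$$\Pi(\mathcal E\mid Y)\le\frac{\int_{\mathcal E}e^{\langle E_B,v\rangle-\|v\|^2/2}\,dQ}{\int_{\mathcal E'}e^{\langle E_B,v\rangle-\|v\|^2/2}\,dQ}.\tag{7}$$

On $\mathcal E'$,
$$\|M_B-m_j\mathbf 1^T\|\le\delta^2r\sqrt{2t/\delta}+2\sqrt s.$$
Next, split $P_W(M_B^*-m_j\mathbf 1^T)$ into its part with constant columns and its contrast between $i_0$ and the other columns. The first part has norm at most $(1+\delta)r\sqrt t$, by admissibility. The second has norm at most $2\sqrt s$, and is absent if $|B|=1$. Since $s=o(tr^2)$ and $\delta<1/8$, on $\mathcal E'$ we have
$$\|v\|\le(1+2\delta)r\sqrt t\le V:=(1-2\delta)\sqrt{s\ell}.$$

**Step 4: Bounding the ratio.** We use a conditional form of the usual small-prior-mass argument (see Castillo, 2008). Condition on $(Y_i)_{i\notin B}$. This fixes $Q$ and leaves $E_B$ standard Gaussian. Put $x=\delta^2s\ell/2$.

The numerator of (7) has mean $Q(\mathcal E)$, so it exceeds $e^xQ(\mathcal E)$ with probability at most $e^{-x}$. By Jensen's inequality, the denominator is at least
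$$Q(\mathcal E')\exp(\langle E_B,\bar v\rangle-V^2/2),$$
where $\bar v$ is the $Q$-average of $v$ on $\mathcal E'$. As $\|\bar v\|\le V$, we have $\langle E_B,\bar v\rangle\ge-V\sqrt{2x}$ except with probability $e^{-x}$.

Outside these two events, (6) gives
$$\Pi(\mathcal E\mid Y)\le q\,e^{(V+\sqrt{2x})^2/2}=e^{-\delta(1-\delta)s\ell/2}\le e^{-x}.$$
Taking expectations proves the lemma. $\square$

### A.3 Proof of Theorem 3.1

By (1),
$$(1-3\delta)Jk_0tr^2\ge(1-13\delta)(K-1)s\ell=(1-\varepsilon)(K-1)s\ell.$$
Apply Lemma A.2 with $\mathcal J$ the set of indices $j$ for which $m_j$ is light for $H$. The event in the theorem is then contained in the union of the events in Lemma A.3.

There are at most $n^2(en/t)^{2t/\delta}$ triples $(j,B,i_1)$. Since $\log n\le t\log(en/t)$, the logarithm of this number is at most a constant times
$$t\log\frac{en}t\le\frac n{K\ell}\log(2eK\ell)=o\Big(\frac nK\log K\Big)=o(s\ell).$$
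The last step is Assumption 2. The union bound gives $\exp\{-\delta^2s\ell/2+o(s\ell)\}\le e^{-\varepsilon^2s\ell/700}$. $\square$

## Appendix B Proofs for Sections 3.2 and 3.3

### B.1 Preliminaries

Let $S^*$ be a set of size $s$ containing the true support. Write
$$\operatorname{LR}(M)=\exp\{\langle E,M-M^*\rangle-\operatorname{loss}(M)/2\},$$
so that the posterior is proportional to $\operatorname{LR}\,d\Pi$.

**Lemma B.1.** *Let $K\ge2$ and $\Sigma^*\preceq\sigma^2I_p$ with $\sigma\ge1$. With probability at least $1-e^{-\psi}$, for all $(s',k')\in[p]\times[n]$ and $M\in\overline\Theta(s',k')$,*
$$|\langle E,M-M^*\rangle|\le\sigma\|M-M^*\|\sqrt{10\{\psi(s',k')+\psi\}}.$$

*Proof.* For fixed $(s',k')$, the differences $M-M^*$ lie in at most $e^{\psi(s',k')}$ subspaces of dimension at most $k's'+1$. By Gaussian concentration, the projection of $E$ on each has norm at most $\sigma(\sqrt{k's'+1}+\sqrt{2x})$, except with probability $e^{-x}$. Take $x=\psi(s',k')+2\psi$ and use a union bound, noting that $\log(np)\le\psi$. $\square$

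We work on this event from now on. It implies
$$\operatorname{LR}(M)\ge e^{-5\sigma\psi}\quad\text{if }M\in\overline\Theta(s,K)\text{ and }\operatorname{loss}(M)\le Ks.\tag{8}$$
For $K\ge2$ symmetric Dirichlet$(\alpha)$ weights, Jensen's inequality gives
$$\Pi(z=z^*\mid K)\ge\exp(n\,\mathbb E\log w_1)\ge e^{-C_\alpha n\log K}.\tag{9}$$

### B.2 Proof of Theorem 3.2

**Part (i).** Require $S=S^*$, $z=z^*$, and $\|\mu_k-\mu_k^*\|^2\le Ks/n$ for all $k$. This event has prior mass at least $e^{-\psi-Ks\ell/2}$ and loss at most $Ks$. By (8),
$$\int\operatorname{LR}\,d\Pi_0\ge e^{-6\psi-Ks\ell/2}.$$

Let $\eta=\varepsilon/4$. Lemma B.1 gives $\langle E,M-M^*\rangle\le\eta\operatorname{loss}(M)/2+10\psi/\eta$, so
$$\int_{\operatorname{loss}>R}\operatorname{LR}\,d\Pi_0\le e^{10\psi/\eta-(1-2\eta)R/2}\int e^{-\eta\operatorname{loss}/2}\,d\Pi_0.$$
Given $S$ and $z$, the largest block has at least $n/K$ members, and its center has density at most $4^{-s}$ on $\mathbb R^S$. Integrating over that center bounds the last integral by
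$$4^{-s}\{2\pi K/(\eta n)\}^{s/2}\le e^{\psi/\eta-s\ell/2}.$$
Hence
$$\Pi_0(\operatorname{loss}>R\mid Y)\le\exp\{17\psi/\eta+(K-1)s\ell/2-(1-2\eta)R/2\}.$$
Since $(1-2\eta)(1+\varepsilon)\ge1$, part (i) follows.

**Part (ii).** Let $\psi_1=Ks+s\log p+n\log K$. Split $M=M^{\rm in}+M^{\rm out}$ into its rows inside and outside $S^*$. Let $\chi$ collect the number of components, the labels and $(\xi_u)_{u\in S^*}$. It takes $e^{O(\psi_1)}$ values, and given $\chi$ the two parts of $M$ are independent. Define
$$g_a(\chi)=\int\exp\{\langle E,M^{\rm out}\rangle-(\tfrac12-a)\|M^{\rm out}\|^2\}\,d\Pi(\cdot\mid\chi).$$
We claim that for some constant $a>0$, with probability tending to one,
$$e^{-C\psi_1}\le g_0(\chi)\le g_a(\chi)\le e^{C\psi_1}\quad\text{for all }\chi.\tag{10}$$

**Step 1: The lower bound in (10).** Given $\chi$, the law of $\theta$ is Beta$(1+d_0,\beta')$ with $d_0\le s$ and $\beta'\ge\beta_\theta\ge p$. All indicators outside $S^*$ vanish with probability
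$$\prod_{i=0}^{d_0}\frac{\beta'+i}{\beta'+p-s+i}\ge2^{-s-1}.$$
On that event $M^{\rm out}$ has mean zero and expected squared norm at most $2np/\lambda_0^2$. Jensen's inequality gives $g_0\ge2^{-s-1}e^{-s\log p}$.

**Step 2: The upper bound in (10).** Fix $\rho\in(1/(1+\kappa),1)$ and $a_0>0$ with $\rho<1-2a_0$. For $0\le a\le a_0$, put
$$F_\nu(\zeta)=\int e^{\zeta x-(1/2-a)x^2}\,\frac\nu2e^{-\nu|x|}\,dx.$$
Completing the square gives $F_\nu(\zeta)\le\min(1,C\nu)e^{\zeta^2/(2-4a_0)}$. The Laplace moment generating function gives $F_\nu(\zeta)\le1+2\zeta^2/\nu^2$ when $\zeta^2\le\nu^2/2$. Thus, for all $\zeta$,
$$F_\nu(\zeta)^\rho\le1+(2\zeta^2/\nu^2)\,e^{\rho\zeta^2/(2-4a_0)}.$$
For standard normal $\zeta$, it follows that $\mathbb EF_\nu^\rho\le1+C/\nu^2$.

For the slab rates $\nu=\lambda_1/\sqrt b$, the first bound gives $\mathbb EF_\nu^\rho\le1$ for all sufficiently large integers $b$, uniformly in $a\le a_0$. For each remaining $b$, at $a=0$ the variable $F_\nu$ is nonconstant with mean one, so $\mathbb EF_\nu^\rho<1$. By dominated convergence we can fix $a>0$ with $\mathbb EF_{\lambda_1/\sqrt b}^\rho\le1$ for every integer $b\ge1$.

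Given all indicators, the integral defining $g_a$ factors over rows $u\notin S^*$ and blocks $G$. The factors are $F_{\lambda_{\xi_u}/\sqrt{|G|}}(\zeta_{uG})$, where the variables $\zeta_{uG}=|G|^{-1/2}\sum_{i\in G}E_{ui}$ are independent standard normal. The $\rho$th moment of the product is therefore at most $e^{Cnp/\lambda_0^2}$.

An indicator pattern with $d$ ones outside $S^*$ has conditional probability at most $\mathbb E(\theta^d\mid\chi)\le\{(s+d)/p^{1+\kappa}\}^d$. By subadditivity of $x\mapsto x^\rho$,
$$\mathbb Eg_a^\rho\le e^{Cs\log p}\sum_{d\ge0}\binom pd\Big(\frac{s+d}{p^{1+\kappa}}\Big)^{\rho d}\le e^{Cs\log p+s}\sum_{d\ge0}\big(ep^{1-\rho(1+\kappa)}\big)^d.$$
The last sum is at most $2$ for large $p$. Markov's inequality and a union bound over $\chi$ prove (10).

**Step 3: Conclusion.** Given $\chi$, the posterior mean of $\exp(a\|M^{\rm out}\|^2)$ is $g_a/g_0\le e^{C\psi_1}$. So $\|M^{\rm out}\|^2\le C\psi_1$ with posterior probability tending to one.

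The posterior of $(\chi,M^{\rm in})$ is proportional to $g_0(\chi)\operatorname{LR}(M^{\rm in})\,d\Pi$. Require $K$ components, $z=z^*$, and $\xi_u=1$ on $S^*$. By (9) and $\mathbb E\theta^s\ge(\beta_\theta+s)^{-s}$, this has prior probability at least $e^{-C\psi_1}$.

Require also that each of the $Ks$ center coordinates in $S^*$ is within $\sqrt{K/n}$ of the truth. Since $\sum_k\|\mu_k^*\|_1\le Ks$, the conditional probability is at least $e^{-CKs-Ks\ell/2}$. By (8) and (10), the normalizing constant is at least $e^{-C\psi_1-Ks\ell/2}$.

Applying Lemma B.1 to $M^{\rm in}\in\overline\Theta(s,K_{\max})$ now gives
$$\Pi\{\operatorname{loss}(M^{\rm in})>R\mid Y\}\le\exp\{C\psi_1/\eta+Ks\ell/2-(1-\eta)R/2\}.$$
Since $\operatorname{loss}(M)=\operatorname{loss}(M^{\rm in})+\|M^{\rm out}\|^2$, part (ii) follows. $\square$

### B.3 Proof of Theorem 3.3

Let $n_k$ be the true cluster sizes. Below, $k$ ranges over the nonempty true clusters. For a configuration $X$, let $d_k$ be the distance from $\mu_k^*$ to the nearest center of $X$, and put
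$$\operatorname{cost}(X)=\sum_kn_kd_k^2.$$
Every $M$ built from $X$ has $\operatorname{loss}(M)\ge\operatorname{cost}(X)$. Let $\mathcal G$ be the set of configurations with support set $S^*$ and $K$ centers that satisfy $\|\mu_k-\mu_k^*\|\le\sqrt{s/n_k}$ for each $k$.

**Step 1: One transition.** From any $X$, the kernel selects $S^*$ and $K$ with probability $\{np\binom ps\}^{-1}\ge e^{-2\psi}$. The $k$th new center picks the old center nearest to $\mu_k^*$ with probability at least $1/k(X)$. Projection onto $\mathbb R^{S^*}$ does not increase its distance from $\mu_k^*$.

Put $y_k=d_k\sqrt{n_k/s}$ and $a_k=(1+y_k)/\sqrt{n_k}$. Then
$$\mathbb P(a_k\le\phi\le2a_k)\ge\frac{\min(a_k,1/a_k)}6\ge\frac1{6\sqrt{n_k}(1+y_k)}.$$
For such $\phi$, the ball from which the new center is drawn contains the target ball. The ratio of their volumes is at least $\{2(1+y_k)\}^{-s}$.

Now use $(s+1)\log(1+y)\le2sy\le sy^2/16+16s$ and $\sum_k\log n_k\le n$. Also $k(X)^{-K}\ge e^{-\psi(X)}$, because $K\le n$. Multiplying over $k$ gives
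$$P(X,\mathcal G)\ge\exp\Big\{-C\psi-\psi(X)-\frac1{16}\sum_kn_kd_k^2\Big\}.\tag{11}$$

**Step 2: The denominator.** Define
$$\mathcal I=\int e^{-\psi(X)-\operatorname{cost}(X)/8}\,\Lambda(dX)\in(0,1].$$
The geometric stopping time gives $\Lambda\ge\frac12\Lambda P$. So (11) implies $\Lambda(\mathcal G)\ge e^{-C\psi}\mathcal I$.

We use the unnormalized prior $e^{-D\psi(X)}\Lambda(dX)$, since its normalizing constant cancels. On $\mathcal G\cap\{z=z^*\}$ the loss is at most $Ks$. By (8) and (9), the integral of $\operatorname{LR}$ is at least $e^{-CD\psi}\mathcal I$.

**Step 3: The numerator.** If $\operatorname{loss}(M)>R$, Lemma B.1 gives
$$\log\operatorname{LR}(M)\le-\frac{\operatorname{loss}(M)}4+10\sigma^2\{\psi(X)+\psi\}\le-\frac R8-\frac{\operatorname{cost}(X)}8+(D-1)\{\psi(X)+\psi\}.$$
The integral over $\{\operatorname{loss}>R\}$ is thus at most $e^{D\psi-R/8}\mathcal I$. The factor $\mathcal I$ cancels, leaving
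$$\Pi_D(\operatorname{loss}>R\mid Y)\le e^{CD\psi-R/8}.$$
Take $R$ to be a large multiple of $D\psi$, and add the failure probability of Lemma B.1. $\square$

### B.4 Proof of Corollary 3.2

Modify the chain by starting with $K$ centers at zero and fixing $(s',k')=(s,K)$. Before adding the perturbation, project the chosen old center onto the centered ball of radius $\sqrt s$ in $\mathbb R^{S'}$. Then round it to a fixed $\sqrt{Ks/n}$-net of that ball, with at most $(3\sqrt{n/K})^s$ points.

Given $S'$ and the $K$ rounded old centers in the last step, the final centers are independent with a common law. These laws form a family with
$$\log|\mathcal H|\le s\log(ep/s)+Ks\log3+Ks\ell/2=(\tfrac12+o(1))Ks\ell.$$

For $M^*\in\Theta(s,K)$, projection and rounding increase each $d_k$ by at most $\sqrt{Ks/n}$. So (11) holds with $\sum_kn_kd_k^2$ replaced by $2\operatorname{cost}(X)+2Ks$. This still gives $\Lambda(\mathcal G)\ge e^{-C\psi}\mathcal I$, and the rest of the proof of Theorem 3.3 applies with $\sigma=1$ and $D=11$. $\square$
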